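\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Multi-Scale Data-Driven Min-Max MPC for Linear Systems:\\
Near-Necessary Feasibility Conditions under Data Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven min-max model predictive control (MPC) regulates an unknown linear system under ellipsoidal constraints by solving a semidefinite program (SDP) built from noisy input-state data.
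The existing guarantee rests on one robustly invariant ellipsoid.
Its hypothesis can fail for second-order systems that could tolerate an arbitrarily large multiple of the actual noise.
We propose a scheme that splits the state into components on different time scales, each with its own ellipsoid and gain.
Initial feasibility implies recursive feasibility, constraint satisfaction and robust exponential convergence, and the existing guarantee is recovered with one component.
The main result is a converse.
Suppose that some causal controller, possibly nonlinear and based on the true model of order $n$, satisfies the constraints and stays in $M$ times the second-moment ellipsoid of the full-rank data when the initial state is multiplied by $7n+4$ and the noise bound by $80(1+M)n$.
Then the proposed SDP is feasible, with computable design parameters.
Its size is polynomial in the dimensions, the data length and the logarithm of the signal-to-noise ratio.
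The linear dependence on $M$ is unavoidable.
\end{abstract}

\section{Introduction}\label{sec:1}

Finitely many noisy measurements usually determine a set of models rather than a single one.
For linear time-invariant (LTI) systems, this set is described by quadratic matrix inequalities, and a controller for all of its members can be computed from linear matrix inequalities (LMIs) \cite{waarde,tradeoffs,combining}.
When the noise persists during operation and hard constraints are present, such a design may be infeasible.
One would then like to know whether the control task is too demanding or the design is too conservative.

Model predictive control (MPC) is the standard tool for constrained problems.
The min-max scheme of Kothare, Balakrishnan and Morari \cite{kothare} recomputes a feedback gain and an invariant ellipsoid at every step.
Xie, Berberich and Allg\"ower \cite{xie} developed a data-driven version for noisy offline and online data.
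Their main result \cite[Theorem~2]{xie} states that initial feasibility of a semidefinite program (SDP), together with a lower bound on its value, gives recursive feasibility, constraint satisfaction and robust stability of a neighborhood of the origin.
Quadratic certificates of this kind have since been used for time-varying systems \cite{xieLTV}, integral quadratic constraints \cite{xieIQC} and nonlinear systems \cite{wei}.
The conservatism caused by one linear gain and one quadratic function is left as an open issue in \cite[Remark~5]{xie}.

Invariant ellipsoids give tractable bounds on peak gains \cite{abedor}, but these bounds can be poor when time scales differ widely \cite{venkatesh}.
Richer invariant sets are available.
The maximal one can be approached by set iterations, whose complexity may grow rapidly \cite{blanchini}.
The optimized sets of \cite{rakovic07} are Minkowski sums with one summand per time step, so their size grows with the settling time.
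Tube-based data-driven schemes with closed-loop guarantees are given in \cite{wangRPI,wangTube}.
A comparison of any such design with the best possible controller has to account for nonlinear feedback, which can achieve smaller peak gains than linear feedback \cite{stoorvogel}.

This paper gives a data-driven min-max MPC scheme whose hypothesis is necessary up to explicit factors, in comparison with every controller whose trajectories are covered by the data.
The state is written as a sum of $J+1$ components.
Noise and model error enter the first component and are gradually passed on to slower ones.
Theorem~\ref{thm:closed} establishes the closed-loop guarantees for every $J$.
For $J=0$, its hypothesis follows from that of \cite[Theorem~2]{xie}, and it gives the same rate and ultimate level without switching to a static controller.
Theorem~\ref{thm:converse} is the converse.
It guarantees feasibility whenever any causal controller solves the task for the true system with the initial state enlarged by $7n+4$ and the noise enlarged by $80(1+M)n$, where $M$ measures how far that controller moves beyond the data.
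These factors do not depend on the poles, the conditioning or the controllability of the system.
For the hypothesis of \cite[Theorem~2]{xie}, no finite factors exist, even with $n=2$ and $M=3$.

Several ingredients are known.
Splitting the state among different gains is the basis of interpolation MPC \cite{bacic}.
Sums of sets whose sizes obey a comparison system appear in \cite{rakovic10}, in the tradition of vector Lyapunov functions \cite{bellman}.
Our coverage condition is analogous to single-policy concentrability in offline reinforcement learning \cite{rashidinejad}.
The proofs use the Gaussian interpretation of dual SDP solutions \cite{nesterov,bental}, the Gramian estimate of Boyd and Doyle \cite{boyddoyle}, and Morris's approximate counter \cite{morris}.
The contributions here are the dyadic cascade of ellipsoids and the converse theorem.
We are not aware of an earlier polynomial-size constrained design with such a guarantee relative to all controllers, even for a known model.

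Section~\ref{sec:2} fixes the setting.
Section~\ref{sec:3} presents the scheme and its closed-loop guarantees, and Section~\ref{sec:4} proves the converse.
Section~\ref{sec:5} contains analytical examples and lower bounds, and Section~\ref{sec:6} concludes.

\emph{Notation:}
The integers from $a$ to $b$ form the set $\I_{[a,b]}$.
We write $\|x\|_P^2=x^\top Px$.
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ the Frobenius norm, and $\mathbb B$ the closed Euclidean unit ball.
For $z=(x,u)\in\R^{n+m}$, the matrix $I_x=[I\ \ 0]$ extracts $x$, and $Z^x=I_xZI_x^\top$ is the state block of a matrix $Z$.

\section{Preliminaries}\label{sec:2}

Section~\ref{sec:2.1} recalls the control problem of \cite{xie}.
Section~\ref{sec:2.2} explains how inequalities for all consistent systems are verified from data.

\subsection{Problem Setup}\label{sec:2.1}

The plant is
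\begin{equation}\label{eq:sys}
x_{t+1}=A_sx_t+B_su_t+\omega_t=\Theta_sz_t+\omega_t,
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$, $z_t=(x_t,u_t)$ and unknown $\Theta_s=[A_s\ \ B_s]$.

\begin{assumption}\label{ass:noise}
Every offline and online noise sample obeys $\|\omega\|_G\le1$, where $G\succ0$ is known.
\end{assumption}

The data consist of $T$ transitions $(z_i^f,x_i^+)$ of \eqref{eq:sys}, with $z_i^f=(x_i^f,u_i^f)$.
They may come from one or several trajectories.
The aim is to regulate the state to the origin with stage cost $l(z)=\|x\|_Q^2+\|u\|_R^2$, where $Q,R\succ0$, subject to
\begin{equation}\label{eq:con}
\|x_t\|_{S_x}\le1,\qquad \|u_t\|_{S_u}\le1\qquad\text{for all }t\ge0,
\end{equation}
where $S_x\succeq0$ and $S_u\succ0$.
We abbreviate $q=\lambda_{\min}(Q)$ and $g=\lambda_{\min}(G)$.

\subsection{Data-driven Parameterization}\label{sec:2.2}

The consistent systems form the set
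\[
\cC_f=\{\Theta:\ \|x_i^+-\Theta z_i^f\|_G\le1\ \text{ for all }i\in\I_{[1,T]}\},
\]
which contains $\Theta_s$.
As in \cite{tradeoffs,combining,xie}, we associate with multipliers $\tau\in\R^T_{\ge0}$ the quadratic form
\[
\pi_\tau(a,v)=\sum_{i=1}^T\tau_i\Big(\|a\|_{G^{-1}}^2-(a^\top x_i^+-v^\top z_i^f)^2\Big).
\]
The Cauchy--Schwarz inequality gives $\pi_\tau(a,\Theta^\top a)\ge0$ for $\Theta\in\cC_f$.
Define
\[
\Sigma=\frac1T\sum_{i=1}^Tz_i^fz_i^{f\top},\qquad D^2=\frac1T\sum_{i=1}^T\|x_i^f\|_G^2 .
\]
The number $D$ is the signal-to-noise ratio of the state data.
If $\Sigma\succ0$, let $\hat\Theta$ be the least-squares estimate of $\Theta_s$.
Its residuals are orthogonal to the regressors, so for $\lambda>0$ and $\tau_i=\lambda/T$,
\begin{equation}\label{eq:ls}
\pi_\tau(a,v)\le\lambda\big(\|a\|_{G^{-1}}^2-\|v-\hat\Theta^\top a\|_\Sigma^2\big).
\end{equation}
Hence $\cC_f\subseteq\hat\cC:=\{\hat\Theta+G^{-1/2}\Delta\Sigma^{-1/2}:\|\Delta\|\le1\}$, and
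\begin{equation}\label{eq:err}
\|(\Theta-\hat\Theta)z\|_G\le\|z\|_{\Sigma^{-1}}\qquad\text{for all }\Theta\in\hat\cC\text{ and all }z.
\end{equation}

We will need several inequalities of the form
\begin{equation}\label{eq:generic}
\|(E\Theta Y+\Psi)b+E\omega\|_{X^{-1}}^2<b^\top Wb+\|\omega\|_{U^{-1}}^2\qquad\text{for all }(b,\omega)\ne0,
\end{equation}
with $X,U\succ0$ and a common matrix $Y$.
We write $\cL(X,W,U,E,\Psi)$ for the condition that, for some $\tau\ge0$, the form
\begin{equation}\label{eq:form}
a^\top(X-EUE^\top)a+2a^\top\Psi b+2v^\top Yb+b^\top Wb-\pi_\tau(E^\top a,v)
\end{equation}
is positive definite in $(a,v,b)$.
For fixed $E$, this is an LMI in all other matrices and $\tau$.
The next lemma is standard, compare \cite{waarde,petersenDD}.

\begin{lemma}\label{lem:lmi}
The condition $\cL(X,W,U,E,\Psi)$ implies \eqref{eq:generic} for all $\Theta\in\cC_f$.
Conversely, it holds if $\Sigma\succ0$ and \eqref{eq:generic} is true for all $\Theta\in\hat\cC$.
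\end{lemma}

\begin{proof}
By two Schur complements, \eqref{eq:generic} is equivalent to positive definiteness of
\[
f_\Theta(a,b)=a^\top(X-EUE^\top)a+2a^\top(E\Theta Y+\Psi)b+b^\top Wb .
\]
Substituting $v=\Theta^\top E^\top a$ in \eqref{eq:form} proves the first claim.

Petersen's lemma \cite{petersen} states that if $F_0+F_1\Delta F_2+(F_1\Delta F_2)^\top\succ0$ for all $\|\Delta\|\le1$, then $F_0-\lambda F_1F_1^\top-\lambda^{-1}F_2^\top F_2\succ0$ for some $\lambda>0$.
Under the second hypothesis, the form
\[
f_{\hat\Theta}(a,b)-\lambda\|E^\top a\|_{G^{-1}}^2-\lambda^{-1}\|Yb\|_{\Sigma^{-1}}^2
\]
is therefore positive definite for some $\lambda>0$.
By \eqref{eq:ls}, the form \eqref{eq:form} with $\tau_i=\lambda/T$ is at least this form plus $\lambda\|v-\hat\Theta^\top E^\top a+\lambda^{-1}\Sigma^{-1}Yb\|_\Sigma^2$.
The sum is positive definite in $(a,v,b)$.
\end{proof}

\section{Multi-Scale Data-driven Min-Max MPC}\label{sec:3}

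We first introduce the class of controllers, then derive an SDP for them, and finally analyze its receding-horizon implementation.

\subsection{Min-Max MPC Problem and State Splitting}\label{sec:3.1}

The reference problem at time $t$ is
\begin{equation}\label{eq:minmax}
J^*_\infty(x_t)=\inf\ \sup_{\Theta\in\cC_f}\ \sum_{k=0}^\infty l(\bar z_k),\qquad \bar x_{k+1}=\Theta\bar z_k,\quad\bar x_0=x_t .
\end{equation}
The infimum is over causal feedback policies whose predictions satisfy \eqref{eq:con} for all $\Theta\in\cC_f$.

Fix an integer $J\ge0$.
The controller stores a splitting $e=(e^0,\dots,e^J)\in\R^{n(J+1)}$ of the state, so that $x=Ne$ with $N=[I\ \cdots\ I]$.
It is parameterized by $H=\diag(H_0,\dots,H_J)\succ0$, a matrix $L\in\R^{m\times n(J+1)}$, and a square matrix $\Psi$ with block rows $\Psi_0,\dots,\Psi_J$ and $N\Psi=0$.
The input and the next splitting are
\begin{equation}\label{eq:ctrl}
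u=LH^{-1}e,\qquad e^{j+}=\Psi_jH^{-1}e\quad(j\in\I_{[1,J]}),\qquad e^{0+}=x^+-\sum_{j=1}^Je^{j+}.
\end{equation}
No model is needed to evaluate \eqref{eq:ctrl}.
Let
\[
Y=\begin{bmatrix}NH\\L\end{bmatrix},\qquad E=[I\ \ 0\ \cdots\ 0]^\top,\qquad \Phi=\diag(Q,R)^{1/2}\,Y .
\]
With $b=H^{-1}e$, the closed loop with the system $x^+=\Theta z+\omega$ is
\begin{equation}\label{eq:lift}
z=Yb,\qquad e^+=(E\Theta Y+\Psi)b+E\omega,\qquad l(z)=\|\Phi b\|^2 .
\end{equation}

\subsection{Reformulation based on LMIs}\label{sec:3.2}

The design parameters are $c>0$, numbers $\alpha,\mu\in(0,1)$, rates $\varepsilon_0=1$ and $\varepsilon_1,\dots,\varepsilon_J\in(0,1)$, and positive weights $\theta_0,\dots,\theta_J$ with sum one.
Put $\nu_j=(\theta_j+\dots+\theta_J)/\varepsilon_j$, so that $\nu_0=1$.
For $w\in\R^{J+1}$ write $H[w]=\diag(w_0H_0,\dots,w_JH_J)$, and let $1/\nu$ be the vector with entries $1/\nu_j$.
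For $j\ge1$, let $p_j\in\R^{J+1}$ have the entry $\varepsilon_j$ at index $j-1$, the entry $1-\varepsilon_j$ at index $j$, and zeros elsewhere.

Given the splitting $e_t$, the SDP is
\begin{subequations}\label{eq:sdp}
\begin{align}
&\minimize_{\gamma>0,\ s>0,\ H,\ L,\ \Psi}\quad\gamma\qquad\text{subject to}\notag\\
&H[1/\nu]\succeq e_te_t^\top,\label{sdp:level}\\
&H_j\succeq s\,e_t^je_t^{j\top},\quad j\in\I_{[0,J]},\label{sdp:member}\\
&\cL\big(H_0,\ \alpha H[\theta],\ \tfrac{s}{1-\alpha}G^{-1},\ I,\ \Psi_0\big),\label{sdp:row0}\\
&\begin{bmatrix}H_j&\Psi_j\\\Psi_j^\top&H[p_j]\end{bmatrix}\succeq0,\quad j\in\I_{[1,J]},\label{sdp:rowj}\\
&(NH)^\top S_x(NH)\preceq sH[\theta],\qquad L^\top S_uL\preceq sH[\theta],\label{sdp:con}\\
&\cL\big(H[1/\nu],\ H[\nu]-\tfrac1\gamma\Phi^\top\Phi,\ \tfrac\gamma cI,\ E,\ \Psi\big),\label{sdp:cost}\\
&\cL\big(H[1/\nu],\ (1-\mu)H[\nu],\ \tfrac\gamma cI,\ E,\ \Psi\big).\label{sdp:decay}
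\end{align}
\end{subequations}
Schur complements turn \eqref{sdp:con} and \eqref{sdp:cost} into LMIs.
Apart from the sign conditions on the $3T$ multipliers, there are $O(J+1)$ LMIs of order $O(n(J+1)+m)$.
With each feasible point we associate the functions
\[
\sigma_j(e)=s\|e^j\|_{H_j^{-1}}^2,\qquad \bar\sigma(e)=\sum_{j=0}^J\theta_j\sigma_j(e),\qquad V(e)=\gamma\sum_{j=0}^J\nu_j\|e^j\|_{H_j^{-1}}^2 .
\]

\begin{remark}\label{rem:scale}
Multiplying all variables, including the multipliers, by a positive number preserves \eqref{sdp:member}--\eqref{sdp:decay}.
It leaves $\sigma_j$, $V$ and the controller \eqref{eq:ctrl} unchanged.
Thus \eqref{sdp:level} can always be met by rescaling, and minimizing $\gamma$ amounts to minimizing $V(e_t)$.
It also follows that the search for a feasible initial splitting is convex: set $s=1$, omit \eqref{sdp:level}, and treat $e_0$ as a variable with $Ne_0=x_0$.
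\end{remark}

Because some inequalities are strict, the infimum need not be attained.
Following the usual approach to suboptimal MPC \cite{scokaert}, we only require that the new solution is no worse than the previous one.

\begin{algo}[Multi-scale data-driven min-max MPC]\label{alg}\leavevmode
\begin{enumerate}[1.]
\item Set $t=0$ and choose $e_0$ with $Ne_0=x_0$ for which \eqref{eq:sdp} is feasible.
\item Compute a feasible point of \eqref{eq:sdp}, as close to optimal as desired, and denote its function $V$ by $V_t$.
If $t\ge1$ and $V_t(e_t)>V_{t-1}(e_t)$, use the rescaled previous point instead.
\item Apply $u_t$ from \eqref{eq:ctrl}, measure $x_{t+1}$, and form $e_{t+1}$ by \eqref{eq:ctrl}.
\item Increase $t$ by one and return to step 2.
\end{enumerate}
\end{algo}

The first theorem collects the one-step properties of a feasible point and relates \eqref{eq:sdp} to \eqref{eq:minmax}.

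\begin{theorem}\label{thm:step}
Consider a feasible point of \eqref{eq:sdp}.
For all $\Theta\in\cC_f$ and all $e$ and $\omega$, the closed loop \eqref{eq:lift} satisfies
\begin{subequations}\label{eq:step}
\begin{align}
\sigma_0(e^+)&\le\alpha\bar\sigma(e)+(1-\alpha)\|\omega\|_G^2,\label{step:0}\\
\sigma_j(e^+)&\le(1-\varepsilon_j)\sigma_j(e)+\varepsilon_j\sigma_{j-1}(e),\quad j\in\I_{[1,J]},\label{step:j}\\
\max\{\|x\|_{S_x}^2,\|u\|_{S_u}^2\}&\le\bar\sigma(e),\label{step:con}\\
V(e^+)&\le V(e)-\max\{l(z),\mu V(e)\}+c\|\omega\|^2 .\label{step:V}
\end{align}
\end{subequations}
Moreover, $J_\infty^*(x_t)\le V(e_t)\le\gamma$.
\end{theorem}

\begin{proof}
For $b=H^{-1}e$ we have $b^\top H[w]b=\sum_jw_j\|e^j\|_{H_j^{-1}}^2$.
Applying Lemma~\ref{lem:lmi} to \eqref{sdp:row0} and multiplying by $s$ gives \eqref{step:0}.
Constraint \eqref{sdp:rowj} means $\Psi_j^\top H_j^{-1}\Psi_j\preceq H[p_j]$, which is \eqref{step:j}.
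Constraint \eqref{sdp:con} is \eqref{step:con}.
Applying Lemma~\ref{lem:lmi} to \eqref{sdp:cost} and \eqref{sdp:decay} and multiplying by $\gamma$ gives \eqref{step:V}.

Now keep the controller fixed and let $\omega=0$.
By \eqref{sdp:member}, \eqref{step:0} and \eqref{step:j}, all $\sigma_j$ stay at most one.
The predictions are then admissible by \eqref{step:con}.
Summing \eqref{step:V} bounds their cost by $V(e_t)$, and $V(e_t)\le\gamma$ is \eqref{sdp:level}.
\end{proof}

\subsection{Closed-loop Guarantees}\label{sec:3.3}

In our notation, the SDP (7) of \cite{xie} consists of \eqref{sdp:level}, \eqref{sdp:con} and \eqref{sdp:cost} with $J=0$ and $s=1$.
The hypothesis of \cite[Theorem~2]{xie} is that $c>q$ and that this SDP has a solution at $x_0$ with
\begin{equation}\label{eq:old}
\gamma\ge c^2/(qg).
\end{equation}

\begin{theorem}\label{thm:closed}
Let Assumption~\ref{ass:noise} hold, and let \eqref{eq:sdp} be feasible for some splitting of $x_0$.
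Apply Algorithm~\ref{alg} to any system in $\cC_f$, and put $v_t=V_t(e_t)$ and $\bar v=c/(\mu g)$.
Then, for every admissible noise sequence,
\begin{enumerate}[i)]
\item problem \eqref{eq:sdp} is feasible at all times;
\item for all $t\ge0$,
\begin{equation}\label{eq:iss}
\|x_t\|_Q^2\le v_t\le(1-\mu)^tv_0+c\sum_{k=0}^{t-1}(1-\mu)^{t-1-k}\|\omega_k\|^2,\qquad
\sum_{k=0}^{t}l(z_k)\le v_0+c\sum_{k=0}^{t}\|\omega_k\|^2,
\end{equation}
and $v_{t+1}-\bar v\le(1-\mu)(v_t-\bar v)$;
\item the constraints \eqref{eq:con} hold.
\end{enumerate}
Under the hypothesis of \cite[Theorem~2]{xie}, problem \eqref{eq:sdp} is feasible at $x_0$ with the same $\gamma$ and $c$, for $J=0$ and $\mu=1-\alpha=q/c$.
In this case $\bar v=c^2/(qg)$.
\end{theorem}

\begin{proof}
We treat feasibility and constraints first, then convergence, and then the relation to \cite{xie}.

\textbf{Part I:}
At the point used at time $t$, \eqref{sdp:member} gives $\sigma_j(e_t)\le1$ for all $j$.
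Hence \eqref{step:con} gives \eqref{eq:con} at time $t$.
The right-hand sides of \eqref{step:0} and \eqref{step:j} are convex combinations of numbers that are at most one, so $\sigma_j(e_{t+1})\le1$.
This is \eqref{sdp:member} at time $t+1$.
By Remark~\ref{rem:scale}, the rescaled point is feasible at time $t+1$.
Induction proves i) and iii).

\textbf{Part II:}
Step 2 of the algorithm and \eqref{step:V} give
\[
v_{t+1}\le V_t(e_{t+1})\le v_t-\max\{l(z_t),\mu v_t\}+c\|\omega_t\|^2 .
\]
Evaluating \eqref{step:V} at $\omega=0$ gives $v_t\ge l(z_t)\ge\|x_t\|_Q^2$.
Iteration and summation yield \eqref{eq:iss}.
The last claim in ii) follows from $\|\omega_t\|^2\le1/g$.

\textbf{Part III:}
Take a solution of the SDP of \cite{xie} with \eqref{eq:old}, and set $J=0$, $s=1$, $\Psi=0$.
Then \eqref{sdp:member} coincides with \eqref{sdp:level}.
Lemma~\ref{lem:lmi} for \eqref{sdp:cost}, with $b=0$, gives $H\succ\frac\gamma cI$.
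Therefore
\[
H-\tfrac1\gamma\Phi^\top\Phi\preceq H-\tfrac q\gamma H^2\preceq(1-\tfrac qc)H,\qquad
\tfrac1{1-\alpha}G^{-1}\preceq\tfrac c{qg}I\preceq\tfrac\gamma cI .
\]
The condition $\cL$ is preserved when $W$ increases or $U$ decreases.
Thus \eqref{sdp:cost} implies \eqref{sdp:row0} and \eqref{sdp:decay}.
\end{proof}

\begin{remark}
The region $v_t\le\bar v$ is invariant and exponentially attractive.
It plays the role of the robust positive invariant set in \cite{xie}.
By \eqref{eq:iss}, the state also tends to the origin whenever the noise does.
Online transitions may be appended to the data, as in \cite[Section~4]{xie}.
The proof is unchanged, because the previous point remains feasible with zero multipliers for the new samples.
\end{remark}

\section{Comparison with Arbitrary Controllers}\label{sec:4}

This section shows that the hypothesis of Theorem~\ref{thm:closed} is close to necessary.
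Section~\ref{sec:4.1} proves three facts about a known system.
Section~\ref{sec:4.2} combines them with the data.

\subsection{From Invariant Sets to a Cascade of Ellipsoids}\label{sec:4.1}

In this subsection, $\Theta=[A\ \ B]$ is fixed and $C$ is a matrix with $n+m$ columns.
The first lemma turns a peak bound achieved by any controller into an $H_\infty$ bound achieved by a static gain.
The loss does not depend on the dimension.

\begin{lemma}\label{lem:hinf}
Let $\cS\subset\R^{n+m}$ be nonempty and bounded, with $\|Cz\|\le1$ on $\cS$ and $\Theta\cS+\rho\mathbb B\subseteq I_x\cS$.
If $0<r<\sqrt{2/\pi}\,\rho$, then there are $F$ and $X\succ0$ such that $A_F=A+BF$ and $C_F=C\left[\begin{smallmatrix}I\\F\end{smallmatrix}\right]$ satisfy
\begin{equation}\label{eq:hinf}
\begin{bmatrix}A_F\\C_F\end{bmatrix}X\begin{bmatrix}A_F\\C_F\end{bmatrix}^\top\prec\begin{bmatrix}X-r^2I&0\\0&I\end{bmatrix}.
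\end{equation}
\end{lemma}

\begin{proof}
It suffices to find $Z\succeq0$ with
\begin{equation}\label{eq:hinfZ}
\begin{bmatrix}Z^x-r^2I&0\\0&I\end{bmatrix}-\begin{bmatrix}\Theta\\C\end{bmatrix}Z\begin{bmatrix}\Theta\\C\end{bmatrix}^\top\succ0 .
\end{equation}
Indeed, then $X=Z^x\succ0$.
Defining $F$ by $ZI_x^\top X^{-1}=\left[\begin{smallmatrix}I\\F\end{smallmatrix}\right]$ gives $Z\succeq\left[\begin{smallmatrix}I\\F\end{smallmatrix}\right]X\left[\begin{smallmatrix}I\\F\end{smallmatrix}\right]^\top$, and \eqref{eq:hinf} follows.

Suppose that no such $Z$ exists.
By separation from the open cone of positive definite matrices, some nonzero $\Omega\succeq0$ has nonpositive inner product with the left-hand side of \eqref{eq:hinfZ} for every $Z\succeq0$.
Let $(a,v)$ be a centered Gaussian vector with covariance $\Omega$, and put $\zeta=\Theta^\top a+C^\top v$.
Then
\[
\Ex\|I_x^\top a\|_Z^2-\Ex\|\zeta\|_Z^2-r^2\,\Ex\|a\|^2+\Ex\|v\|^2\le0\qquad\text{for all }Z\succeq0 .
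\]
Taking $Z=0$, and then taking large multiples of any $Z\succeq0$, we obtain
\begin{equation}\label{eq:dual}
\Ex\|v\|^2\le r^2\,\Ex\|a\|^2,\qquad \operatorname{Cov}(I_x^\top a)\preceq\operatorname{Cov}(\zeta).
\end{equation}
Since $\Omega\ne0$, we have $\Ex\|a\|^2>0$ and may normalize $\Ex\|a\|^2=1$.

Let $h(y)=\sup_{z\in\cS}y^\top z$.
The two hypotheses on $\cS$ give
\[
h(I_x^\top a)\ge h(\Theta^\top a)+\rho\|a\|\ge h(\zeta)-\|v\|+\rho\|a\| .
\]
By \eqref{eq:dual}, $\zeta$ has the law of $I_x^\top a$ plus an independent centered Gaussian vector.
As $h$ is convex and Lipschitz, Jensen's inequality gives $\Ex h(\zeta)\ge\Ex h(I_x^\top a)$.
Hence $\rho\,\Ex\|a\|\le\Ex\|v\|\le r$.

Finally, write $\|a\|^2=\sum_iw_i\xi_i^2$ with standard normal $\xi_i$ and nonnegative $w_i$ summing to one.
Concavity of the square root gives $\Ex\|a\|\ge\sum_iw_i\Ex|\xi_i|=\sqrt{2/\pi}$.
This contradicts $r<\sqrt{2/\pi}\,\rho$.
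\end{proof}

The second lemma handles the initial state.
Without noise, a single ellipsoid loses only a factor of order $n$.

\begin{lemma}\label{lem:init}
Let $(A,B)$ be stabilizable.
Suppose that $x_{k+1}=\Theta z_k$ has a bounded trajectory with $x_0=\xi$ and $\|Cz_k\|\le1$ for all $k\ge0$.
Then
\[
\inf\big\{\tr(CZC^\top):\ Z\succeq0,\ \ \Theta Z\Theta^\top\preceq Z^x,\ \ \xi\xi^\top\preceq Z^x\big\}\le(2n+1)^2 .
\]
\end{lemma}

\begin{proof}
Stabilizability makes this SDP strictly feasible.
By strong duality, its value equals $\|\xi\|_{P_0}^2$ for some $P,P_0\succeq0$ with
\[
\|x\|_P^2+\|x\|_{P_0}^2\le\|\Theta z\|_P^2+\|Cz\|^2\qquad\text{for all }z=(x,u).
\]
The linear map $(P^{1/2}\Theta z,Cz)\mapsto(P^{1/2}x,P_0^{1/2}x)$ is thus well defined and contractive.
Extend it by zero on the orthogonal complement of its domain, and write the resulting contraction as $\left[\begin{smallmatrix}\mathsf A&\mathsf B\\\mathsf C&\mathsf D\end{smallmatrix}\right]$ with $\mathsf A\in\R^{n\times n}$.
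Iterating along the trajectory gives, for every $k\ge1$,
\begin{equation}\label{eq:back}
P_0^{1/2}\xi=\mathsf DCz_0+\sum_{i=0}^{k-1}\mathsf C\mathsf A^i\mathsf B\,Cz_{i+1}+\mathsf C\mathsf A^kP^{1/2}x_{k+1}.
\end{equation}
Telescoping the inequalities $\mathsf A^\top\mathsf A+\mathsf C^\top\mathsf C\preceq I$ and $\mathsf A\mathsf A^\top+\mathsf B\mathsf B^\top\preceq I$ gives
\[
\sum_{i\ge0}\|\mathsf C\mathsf A^i\|_{\rm F}^2\le n,\qquad \sum_{i\ge0}\|\mathsf A^i\mathsf B\|_{\rm F}^2\le n .
\]
In particular, the last term in \eqref{eq:back} tends to zero.
As in \cite{boyddoyle}, both $\|\mathsf C\mathsf A^{2i}\mathsf B\|$ and $\|\mathsf C\mathsf A^{2i+1}\mathsf B\|$ are at most $\|\mathsf C\mathsf A^i\|_{\rm F}\|\mathsf A^i\mathsf B\|_{\rm F}$.
The Cauchy--Schwarz inequality then gives $\sum_i\|\mathsf C\mathsf A^i\mathsf B\|\le2n$.
Hence $\|\xi\|_{P_0}\le1+2n$.
\end{proof}

The third lemma builds the cascade.
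From now on, $J\ge1$ and $\varepsilon_j=2^{-j}$.
Component $j<J$ will pass the fraction $\varepsilon_j$ of its successor to component $j+1$ and keep the fraction $\beta_j=1-\varepsilon_j$.
The last component keeps everything, so $\beta_J=1$.

\begin{lemma}\label{lem:cascade}
Let \eqref{eq:hinf} hold with $X\succ0$ and $r>0$.
Suppose that $\|I_xz\|\le D_0\|Cz\|$ for all $z$, where $2\varepsilon_JD_0^2\le r^2$.
Then $A_F/\sqrt{1-\varepsilon_J}$ is Schur stable, and there are $Z_0,\dots,Z_J\succeq0$ with $Z_j^x\succ0$, $Z_0^x\succeq I$ and
\begin{equation}\label{eq:cascade}
Z_j^x\succeq\frac{\beta_j^2}{1-\varepsilon_j}\,\Theta Z_j\Theta^\top+\frac{\varepsilon_{j-1}^2}{\varepsilon_j}\,\Theta Z_{j-1}\Theta^\top,\qquad j\in\I_{[1,J]},
\end{equation}
such that the positive numbers $d_j=\tr(CZ_jC^\top)^{1/2}$ satisfy
\begin{equation}\label{eq:d}
\sum_{j=0}^Jd_j^2<\frac{4n}{r^2},\qquad\sum_{j=0}^Jd_j<\frac{8\sqrt2\,n}{r}.
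\end{equation}
\end{lemma}

\begin{proof}
Part I bounds two Gramians, Part II defines the matrices, Part III proves \eqref{eq:d}, and Part IV makes the state blocks positive definite.

\textbf{Part I:}
Put $\bar A=X^{-1/2}A_FX^{1/2}$, $\bar B=rX^{-1/2}$ and $\bar C=C_FX^{1/2}$.
From \eqref{eq:hinf},
\[
\bar A\bar A^\top+\bar B\bar B^\top\preceq I,\qquad\bar A^\top\bar A+\bar C^\top\bar C\preceq I,\qquad X\succeq r^2I .
\]
The hypothesis on $C$ gives $\bar C^\top\bar C\succeq X/D_0^2$, and hence $X\preceq D_0^2I$.
Both $\bar C^\top\bar C$ and $\bar B\bar B^\top$ therefore dominate $(r^2/D_0^2)I\succeq2\varepsilon_JI$.
For $y\ge2\varepsilon_J$ we have $(1-y)/(1-\varepsilon_J)<1-y/2$.
Thus $\tilde A=\bar A/\sqrt{1-\varepsilon_J}$ satisfies
\[
\tilde A^\top\tilde A+\tfrac12\bar C^\top\bar C\prec I,\qquad\tilde A\tilde A^\top+\tfrac12\bar B\bar B^\top\prec I .
\]
In particular, $\|\tilde A\|<1$, which proves the stability claim.
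By telescoping, the observability and controllability Gramians $W_o$ and $W_c$ of $(\tilde A,\bar B,\bar C)$ satisfy $W_o,W_c\prec2I$.

\textbf{Part II:}
Let $\chi_k$ be the Markov chain on $\I_{[0,J]}$ that starts at $\chi_0=0$, moves from $j<J$ to $j+1$ with probability $2^{-j}$, and otherwise stays in place.
This is Morris's counter \cite{morris}, stopped at $J$.
Given $\chi_k$, the expected increment of $2^{\chi_k}$ is at most $1$, and that of $4^{\chi_k}$ is at most $3\cdot2^{\chi_k}$.
Consequently,
\begin{equation}\label{eq:morris}
\Ex\,2^{\chi_k}\le k+1,\qquad\Ex\,4^{\chi_k}\le1+\tfrac32k(k+1).
\end{equation}
With $K_F=\left[\begin{smallmatrix}I\\F\end{smallmatrix}\right]$ and $w_j(k)=(1-\varepsilon_J)^{-k}\Pr(\chi_k=j)$, define
\begin{equation}\label{eq:Zj}
Z_j=2^j\sum_{k\ge0}w_j(k)\,K_FA_F^k(A_F^k)^\top K_F^\top .
\end{equation}
The series converges by Part I, and $Z_0^x=I$.
The transition probabilities give
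\[
w_j(k+1)\ge\frac{\beta_j^2}{1-\varepsilon_j}\,w_j(k)+\varepsilon_{j-1}w_{j-1}(k),\qquad j\in\I_{[1,J]}.
\]
Multiply this inequality by $2^jA_F^{k+1}(A_F^{k+1})^\top$ and sum over $k$.
Since $\Theta K_F=A_F$ and $2^j\varepsilon_{j-1}=2^{j-1}\varepsilon_{j-1}^2/\varepsilon_j$, we obtain \eqref{eq:cascade}.

\textbf{Part III:}
Let $f_k=\|\bar C\tilde A^k\bar B\|_{\rm F}$.
Then $r^2d_j^2=2^j\sum_k\Pr(\chi_k=j)f_k^2$.
By \eqref{eq:morris},
\[
r^2\sum_jd_j^2\le\sum_{k\ge0}(k+1)f_k^2=\sum_{i,k\ge0}f_{i+k}^2=\tr(W_oW_c)<4n .
\]

For the second bound, consider the functional
\[
\mathcal N(f)=\sum_{j=0}^J\Big(2^j\sum_{k\ge0}\Pr(\chi_k=j)f_k^2\Big)^{1/2}
\]
on nonnegative sequences.
It is monotone, positively homogeneous and, by Minkowski's inequality, countably subadditive.
For an integer $h\ge1$, let $\mathbf 1_h$ be the indicator sequence of $k<h$, and put $n_j=\sum_{k<h}\Pr(\chi_k=j)$.
Then $\sum_jn_j=h$, and \eqref{eq:morris} gives $\sum_j4^jn_j\le(h^3+h)/2\le h^3$.
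Splitting the sum at $2^j=h$ and using the Cauchy--Schwarz inequality, we get
\[
\mathcal N(\mathbf 1_h)=\sum_j(2^jn_j)^{1/2}
\le\Big(h\sum_{2^j\le h}2^j\Big)^{1/2}+\Big(h^3\sum_{2^j>h}2^{-j}\Big)^{1/2}\le2\sqrt2\,h .
\]
The sequence $\bar f_k=\|\bar C\tilde A^{\lfloor k/2\rfloor}\|_{\rm F}\,\|\tilde A^{\lfloor k/2\rfloor}\bar B\|_{\rm F}$ is nonincreasing and dominates $f_k$.
Moreover, $\sum_k\bar f_k\le2(\tr W_o\,\tr W_c)^{1/2}<4n$.
Writing $\bar f=\sum_{h\ge1}(\bar f_{h-1}-\bar f_h)\mathbf 1_h$ gives
\[
r\sum_jd_j=\mathcal N(f)\le\mathcal N(\bar f)\le2\sqrt2\sum_k\bar f_k<8\sqrt2\,n .
\]

\textbf{Part IV:}
By Part I, $A_FXA_F^\top\preceq(1-2\varepsilon_J)X$.
Also, $(1-2\varepsilon_J)\big(\beta_j^2/(1-\varepsilon_j)+\varepsilon_j\big)\le1$ for $j\in\I_{[1,J]}$.
Hence the matrices $4^jK_FXK_F^\top$ satisfy \eqref{eq:cascade} as well.
Adding a small positive multiple of them to \eqref{eq:Zj} makes every $Z_j^x$ positive definite and preserves the strict bounds \eqref{eq:d}.
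Finally, $d_j^2\ge\tr(Z_j^x)/D_0^2>0$.
\end{proof}

\subsection{Feasibility Guarantee}\label{sec:4.2}

Let $\Sigma\succ0$ and $M>0$.
The part of the constraint set that the data cover with factor $M$ is
\[
\cZ_M=\{z=(x,u):\ \|x\|_{S_x}\le1,\ \ \|u\|_{S_u}\le1,\ \ \|z\|_{\Sigma^{-1}}\le M\}.
\]
Let $\bar l$ be the maximum of $l$ on $\cZ_M$.
If $S_x\succ0$, one may take $M$ to be the maximum of $\|z\|_{\Sigma^{-1}}$ over the constraint set.
Then $\cZ_M$ is the whole constraint set.

A \emph{causal controller} is any sequence of maps that assign $u_t$ to $(x_0,\dots,x_t)$.
It may be nonlinear, discontinuous and time-varying, and it may depend on $\Theta_s$.

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{ass:noise} hold and let $\Sigma\succ0$.
Choose $J\ge\max\{1,\log_2D^2\}$, $\varepsilon_j=2^{-j}$ and $\alpha=\frac12$.
Suppose that some causal controller keeps $z_t\in\cZ_M$ for all $t$ when \eqref{eq:sys} starts at $(7n+4)x_0$ and is driven by any noise with $\|\omega_t\|_G\le\rho$.
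Assume one of the following:
\begin{enumerate}[a)]
\item $\rho\ge14(1+M)\sqrt{nJ}$ and $\theta=(\frac1{2J},\dots,\frac1{2J},\frac12)$;
\item $\rho\ge80(1+M)n$ and $\theta$ is computed from the data, $G$, the constraints and $M$ by \eqref{eq:theta} below.
\end{enumerate}
Then \eqref{eq:sdp} is feasible for $e_0=(0,\dots,0,x_0)$ whenever $c\ge\bar l\,\lambda_{\max}(G)$ and $0<\mu\le\frac12\min_j\theta_j\varepsilon_j$.
In particular, conclusions i)--iii) of Theorem~\ref{thm:closed} hold.
\end{theorem}

\begin{proof}
Part I applies the three lemmas to the least-squares model.
Part II constructs the controller, and Part III verifies the remaining LMIs.
The inequalities obtained in Part II do not depend on the state coordinates, so we assume $G=I$ in Parts I and II.
Let $K=J$ in case a) and $K=32n$ in case b).
In both cases, $\rho\ge14(1+M)\sqrt{nK}$.

\textbf{Part I:}
Let $\cS\subseteq\cZ_M$ be the set of all pairs $z_t$ that occur under the given controller, over all times and all noise sequences bounded by $\rho$.
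It is nonempty and bounded, and $\Theta_s\cS+\rho\mathbb B\subseteq I_x\cS$.
By \eqref{eq:err},
\begin{equation}\label{eq:nominv}
\hat\Theta\cS+(\rho-M)\mathbb B\subseteq I_x\cS .
\end{equation}
Choose $C$ with
\[
3C^\top C=\diag(S_x,S_u)+M^{-2}\Sigma^{-1}.
\]
Then $\|Cz\|\le1$ on $\cS$.
Since $zz^\top\preceq\|z\|_{\Sigma^{-1}}^2\Sigma$ and $\tr\Sigma^x=D^2$, we also have $\|I_xz\|\le D_0\|Cz\|$ for all $z$, with $D_0=\sqrt3MD$.
Set $r=10(1+M)\sqrt{nK}$.
Then
\[
r<13\sqrt{2/\pi}\,(1+M)\sqrt{nK}\le\sqrt{2/\pi}\,(\rho-M),\qquad 2\varepsilon_JD_0^2\le6M^2\le r^2 .
\]
Lemmas~\ref{lem:hinf} and \ref{lem:cascade} therefore apply to $\hat\Theta$ and provide $Z_j$ and $d_j$.
In case b), the weights are
\begin{equation}\label{eq:theta}
\theta_j=\frac{d_j}{2\sum_id_i}\quad(j<J),\qquad\theta_J=\frac{d_J}{2\sum_id_i}+\frac12 .
\end{equation}
The sum $\sum_jd_j^2/\theta_j$ is at most $2J\sum_jd_j^2$ in case a), and at most $2(\sum_jd_j)^2$ in case b).
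By \eqref{eq:d}, in both cases
\begin{equation}\label{eq:budget}
\sum_jd_j^2/\theta_j\le8nK/r^2,\qquad\theta_J\ge\tfrac12 .
\end{equation}

Next let $\Theta'=\hat\Theta/\sqrt{1-\varepsilon_J}$, which is stabilizable by Lemma~\ref{lem:cascade}.
For $z\in\cS$, \eqref{eq:nominv} gives $\hat\Theta z\in I_x\cS$, so $\|\hat\Theta z\|\le D_0$.
Using $(1-\varepsilon_J)^{-1/2}-1\le\varepsilon_J$ and $2^J\ge D$, we get
\[
\|\Theta'z-\hat\Theta z\|\le\varepsilon_JD_0\le\sqrt3M\le\rho-M .
\]
Hence $\Theta'\cS\subseteq I_x\cS$, and $\Theta'$ has a trajectory in $\cS$ that starts at $(7n+4)x_0$.
Apply Lemma~\ref{lem:init} and divide by $(7n+4)^2$.
Since $(2n+1)/(7n+4)<2/7$, there is $Z_{\rm in}\succeq0$ with
\[
\hat\Theta Z_{\rm in}\hat\Theta^\top\preceq(1-\varepsilon_J)Z_{\rm in}^x,\qquad x_0x_0^\top\preceq Z_{\rm in}^x,\qquad\tr(CZ_{\rm in}C^\top)\le\tfrac4{49}.
\]
Put $\tilde Z_j=2(1+M)^2Z_j$ for $j<J$ and $\tilde Z_J=2(1+M)^2Z_J+Z_{\rm in}$.
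These matrices still satisfy \eqref{eq:cascade} for $\hat\Theta$.
By \eqref{eq:budget}, the matrix $\bar Z=\sum_j\tilde Z_j/\theta_j$ obeys
\begin{equation}\label{eq:trace}
\tr(C\bar ZC^\top)\le\tfrac{16}{100}+\tfrac8{49}<\tfrac13 .
\end{equation}

\textbf{Part II:}
Set $s=1$, $H_j=\tilde Z_j^x$ and $Y_j=\tilde Z_jI_x^\top$.
Define $L$ by $Y=[Y_0\ \cdots\ Y_J]$, and note that $Y_jH_j^{-1}Y_j^\top\preceq\tilde Z_j$.
For $b=(b^0,\dots,b^J)$, define
\[
\Psi_0b=-\hat\Theta Yb,\qquad\Psi_jb=\beta_j\hat\Theta Y_jb^j+\varepsilon_{j-1}\hat\Theta Y_{j-1}b^{j-1}\quad(j\in\I_{[1,J]}).
\]
Then $N\Psi=0$, because $\varepsilon_0=1$, $\beta_J=1$ and $\beta_j+\varepsilon_j=1$ for $1\le j<J$.
Constraint \eqref{sdp:member} holds since $H_J\succeq x_0x_0^\top$.
After deleting the zero rows and columns in \eqref{sdp:rowj}, a Schur complement shows that \eqref{sdp:rowj} follows from \eqref{eq:cascade}.
In particular, \eqref{step:j} holds.

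For $z=YH^{-1}e$ we have $zz^\top\preceq\bar\sigma(e)\,YH[\theta]^{-1}Y^\top\preceq\bar\sigma(e)\bar Z$.
Thus \eqref{eq:trace} gives
\begin{equation}\label{eq:key}
\|x\|_{S_x}^2+\|u\|_{S_u}^2+M^{-2}\|z\|_{\Sigma^{-1}}^2\le\bar\sigma(e)\qquad\text{for all }e,
\end{equation}
which proves \eqref{sdp:con}.

Let $\Theta\in\hat\cC$.
Then $e^{0+}=(\Theta-\hat\Theta)z+\omega$.
Using $H_0\succeq2(1+M)^2I$, \eqref{eq:err}, \eqref{eq:key} and the Cauchy--Schwarz inequality, we obtain for $(e,\omega)\ne0$
\begin{equation}\label{eq:strict}
\sigma_0(e^+)\le\frac{\big(M\sqrt{\bar\sigma(e)}+\|\omega\|_G\big)^2}{2(1+M)^2}
\le\frac{1+M^2}{2(1+M)^2}\big(\bar\sigma(e)+\|\omega\|_G^2\big)
<\tfrac12\bar\sigma(e)+\tfrac12\|\omega\|_G^2 .
\end{equation}

\textbf{Part III:}
Return to the original coordinates.
By Lemma~\ref{lem:lmi}, \eqref{eq:strict} implies \eqref{sdp:row0}.
Since $\nu_j\varepsilon_j=\theta_j+\dots+\theta_J$, summation by parts in \eqref{step:j} gives
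\[
\sum_{j=1}^J\nu_j\big(\sigma_j(e^+)-\sigma_j(e)\big)\le\sigma_0(e)-\bar\sigma(e).
\]
Add \eqref{eq:strict} and multiply by $\gamma=2\bar l$.
For all $\Theta\in\hat\cC$ and $(e,\omega)\ne0$, this yields
\[
V(e^+)<V(e)-\bar l\,\bar\sigma(e)+\bar l\,\|\omega\|_G^2\le V(e)-\bar l\,\bar\sigma(e)+c\|\omega\|^2 .
\]
By \eqref{eq:key}, $z\in\sqrt{\bar\sigma(e)}\,\cZ_M$, so $l(z)\le\bar l\,\bar\sigma(e)$.
The bound on $\mu$ gives $2\mu\nu_j\le\theta_j$, so $\mu V(e)\le\bar l\,\bar\sigma(e)$.
Lemma~\ref{lem:lmi} now yields \eqref{sdp:cost} and \eqref{sdp:decay}.
Rescaling as in Remark~\ref{rem:scale} gives \eqref{sdp:level}.
\end{proof}

\begin{remark}
The weights in case a) do not depend on the plant or on $M$.
The weights in case b) require one solution of the LMI \eqref{eq:hinfZ} for $\hat\Theta$, followed by $J$ Lyapunov equations for the sums \eqref{eq:Zj}.
Neither case uses $\Theta_s$ or the comparison controller.
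In case b), the signal-to-noise ratio affects the size of the SDP but not the two margins.
\end{remark}

\begin{remark}
Theorem~\ref{thm:converse} gives infeasibility a meaning.
If \eqref{eq:sdp} is infeasible with the stated parameters, then no controller can solve the task with the stated margins inside $\cZ_M$, even with an exact model.
The theorem concerns feasibility only and makes no claim that $\gamma$ is close to $J_\infty^*$.
We also do not claim that the dyadic parameters outperform $J=0$ on every instance.
Theorem~\ref{thm:closed} covers both choices, so one can test both at $t=0$ and keep the one with the smaller cost bound.
\end{remark}

\section{Examples}\label{sec:5}

The examples in this section are analytical.
The first separates the proposed scheme from designs based on one invariant ellipsoid.
The other two concern the margins in Theorem~\ref{thm:converse}.
Throughout, $G=I$.

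\subsection{Comparison to Schemes with One Invariant Ellipsoid}\label{sec:5.1}

The following system exhibits the time-scale effect known from \cite{venkatesh}.
For $\rho\ge640$ and $0<\delta<1/(4\rho^2)$, let
\begin{equation}\label{eq:ex}
A_s=\begin{bmatrix}1-\delta&0\\0&2\end{bmatrix},\quad B_s=\begin{bmatrix}0\\1\end{bmatrix},\quad
S_x=\frac1{2\rho^2}\begin{bmatrix}\delta^2&0\\0&1\end{bmatrix},\quad S_u=\frac1{4\rho^2}.
\end{equation}
Take any data with $\Sigma\succeq\frac13\diag(\rho^2/\delta^2,\rho^2,4\rho^2)$.
Three transitions that start inside the constraint set suffice.
Let $\mathcal R=[-\rho/\delta,\rho/\delta]\times[-\rho,\rho]$.

\begin{proposition}\label{prop:sep}
For \eqref{eq:ex}, a linear feedback keeps $z_t\in\cZ_3$ from every initial state in $\mathcal R$ under all noise bounded by $\rho$.
Hence Theorem~\ref{thm:converse}\,b) applies to every $x_0\in\mathcal R/18$.
However, no ellipsoid centered at the origin and contained in the state constraint set can be made invariant under unit noise by any feedback.
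In particular, the hypothesis of \cite[Theorem~2]{xie} fails for all data, all $x_0$ and all $Q$, $R$ and $c$.
\end{proposition}

\begin{proof}
The feedback $u=[0\ \ {-2}]x$ makes $\mathcal R$ invariant under noise bounded by $\rho$.
On $\mathcal R$, it satisfies \eqref{eq:con} and $\|z\|_{\Sigma^{-1}}\le3$.
For $n=2$ and $M=3$, we have $7n+4=18$ and $80(1+M)n=640$.

Let $\{x:x^\top H^{-1}x\le1\}$ satisfy the state constraint, so that $H_{22}\le2\rho^2$.
Start at its point with first coordinate $\sqrt{H_{11}}$.
For any input, the two noise values $(0,\pm1)$ produce successors at distance $2$ from each other, both with first coordinate $(1-\delta)\sqrt{H_{11}}$.
The chord of the ellipsoid at this coordinate has length at most
\[
2\sqrt{H_{22}}\sqrt{1-(1-\delta)^2}\le4\rho\sqrt\delta<2 .
\]
The ellipsoid is therefore not invariant.
By Theorems~\ref{thm:step} and \ref{thm:closed} with $J=0$, the hypothesis of \cite[Theorem~2]{xie} would provide an invariant ellipsoid of this kind.
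\end{proof}

Since $\rho$ is arbitrary and $x_0=0$ is allowed, that hypothesis admits no analogue of Theorem~\ref{thm:converse} with margins depending only on $n$, $m$ and $M$.

\subsection{Lower Bounds on the Noise Margin}\label{sec:5.2}

The noise margin has to grow linearly with $M$, whatever design method is used.

\begin{proposition}\label{prop:M}
Let $\kappa,\rho,M>0$ satisfy $\rho<M/(\sqrt2\kappa)$.
There are a scalar system, constraints, data and a state $x_0$ with the following properties.
Some controller keeps the true system in $\cZ_M$ from $\kappa x_0$ under all noise bounded by $\rho$.
No controller satisfies the constraints from $x_0$ for all systems in $\cC_f$, even without online noise.
\end{proposition}

\begin{proof}
Let $A_s=B_s=0$ and $x_0=\rho/\kappa$, with constraints $|x|\le\rho$ and $|u|\le1$.
Take $z_1^f=(\sqrt2\rho/M,0)$, $z_2^f=(0,1)$ and $x_1^+=x_2^+=0$.
Then $\Sigma=\diag(\rho^2/M^2,\frac12)$, and $u\equiv0$ has the first property.
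The system with $A=M/(\sqrt2\rho)$ and $B=0$ belongs to $\cC_f$.
It moves $x_0$ to $M/(\sqrt2\kappa)>\rho$ for every input.
\end{proof}

For the fixed weights of case a), the order $\sqrt{nJ}$ is exact up to a factor of order $\sqrt{\log(2n)}$.

\begin{proposition}\label{prop:nJ}
Use the values of $\alpha$, $\varepsilon_j$ and $\theta$ from Theorem~\ref{thm:converse}\,a), with $2^J\ge4^{n+1}n^2J$.
Let $0<\rho^2<nJ/(2\log_2n+8)$.
Then there are a system of order $n$, constraints and data with $D^2\le2^J$ such that $u\equiv0$ keeps $z_t\in\cZ_1$ from the origin under all noise bounded by $\rho$, while \eqref{eq:sdp} is infeasible for every splitting and all $c$ and $\mu$.
\end{proposition}

\begin{proof}
Let $y_j(t)$ solve the recursions \eqref{step:0} and \eqref{step:j} with equality, starting from zero, with $\|\omega_0\|=1$ and $\omega_t=0$ for $t\ge1$.
The step response of this positive linear system never exceeds one, so $\sum_ty_j(t)\le1$.
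For $j\ge1$, it follows that $y_j(t)\le\varepsilon_j\sum_ky_{j-1}(k)\le2^{-j}$.
Since $2^J\ge nJ$,
\[
\sum_{t=1}^n\sum_j\theta_jy_j(t)\le\sum_j\theta_j\min\{1,n2^{-j}\}\le\frac{\log_2n+4}{2J}.
\]
Hence some $k\in\I_{[1,n]}$ satisfies $\sum_j\theta_jy_j(k)\le(\log_2n+4)/(2nJ)<1/(4\rho^2)$.

Let $A_s$ be twice the lower shift matrix and let $B_s=0$.
Constrain the $k$-th state coordinate to $[-2^k\rho,2^k\rho]$.
From the origin and under noise bounded by $\rho$, the $i$-th coordinate stays below $2^i\rho$ in absolute value.
Data with $\Sigma=4^{n+1}\rho^2I$ therefore give $z_t\in\cZ_1$ and $D^2=n4^{n+1}\rho^2\le2^J$.

Suppose that \eqref{eq:sdp} has a feasible point.
Run its controller from $e=0$, with $\omega_0$ equal to the first unit vector and no later noise.
The $k$-th coordinate of $x_k$ is $2^{k-1}$.
By \eqref{step:0}--\eqref{step:con},
\[
1/(4\rho^2)=\|x_k\|_{S_x}^2\le\sum_j\theta_jy_j(k),
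\]
which contradicts the choice of $k$.
\end{proof}

\section{Conclusion}\label{sec:6}

We replaced the single ellipsoid of data-driven min-max MPC by a cascade of ellipsoids on dyadic time scales.
The scheme remains an SDP of polynomial size, and it contains the guarantee of \cite[Theorem~2]{xie} as its one-component case.
It is feasible whenever any controller that the data cover with factor $M$ solves the task with margins $7n+4$ on the initial state and $80(1+M)n$ on the noise.
A single invariant ellipsoid admits no such statement.
The constants have not been optimized, and we do not know whether the linear growth in $n$ of these two margins is necessary.
A comparable guarantee for the cost and an extension to input-output data remain open.

\end{document}
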